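# The minimax regret of aggregating PPM experts in discrete sequence prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raj and Kalyani combine the PPM predictors of orders $0,\dots,K-1$ by a discounted version of HEDGE, and ask whether their regret bound can be tightened. We determine the minimax regret against this pool up to absolute constants, for every pool size, discount factor and alphabet, and every sufficiently large horizon $N$. Without discounting it is $(1+o(1))\sqrt{(N/2)\ln\min\{K,\ln N\}}$ as $K\to\infty$. Competing with all orders therefore costs $\Theta(\sqrt{N\ln\ln N})$ mistakes, where the known bound is $O(\sqrt{N\ln N})$. We also show that HEDGE cannot reach this rate with any initial weights and any fixed learning rate.

## I. Introduction

A Markov predictor guesses the next symbol of a sequence from the symbols that followed the current context in the past. Prediction by Partial Matching, or PPM (see [2]), falls back on shorter contexts when the current one is new. The best context length is seldom known beforehand, so it is common to run one predictor for each length and combine them as experts.

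For $K$ arbitrary experts and $N$ rounds, exponential weighting (see [6], [7]) has regret at most $\sqrt{(N/2)\ln K}$, and this is asymptotically optimal [7]. Chernov and Zhdanov [8] extended the upper bounds to discounted losses. Györfi, Lugosi and Morvai [5] applied exponential weighting to the empirical Markov predictors of all orders and obtained regret $O(\sqrt{N\ln N})$.

Raj and Kalyani [1] applied HEDGE with discount factor $\gamma$ to the PPM experts of orders $0,\dots,K-1$. Their bound is $\sqrt{2W\ln K}+\ln K$, where $W=1+\gamma+\dots+\gamma^{N-1}$. They close by asking for tighter bounds and suggest that knowledge about the pool may help.

The usual lower bound does not answer this question, because it lets the adversary choose the experts. Here the adversary chooses only the sequence, and the experts learn from it. The results of [3] and [4] concern a different comparison class, the fixed rules of one Markov order. Bounds in terms of the number of distinct experts (see [9], [10]) do not help either, since a PPM pool can contain $N^{\Omega(1)}$ distinct experts. We know of no earlier result giving the dependence on $K$ for this pool.

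This paper shows that, for $2\le K\le N$, the minimax regret against the PPM pool has order

$$\min\Big\{W,\ \sqrt{W\ln K},\ \sqrt{W\ln\ln N}+\sqrt{\ln N\,\ln K}\Big\}.\tag{1}$$

We also find the leading constant when $K\to\infty$ and $W\ge\ln^2N$.

The upper bound rests on the fact that high orders can disagree only after a long repetition, and such rounds are nearly predictable. We predict them by the classical halving method (see [11]). Related work includes mistake bounds for repetitive sequences [12] and the offline $O(N\log N)$ bound on the sum of irreducible common prefix lengths [13]. The lower bound combines two constructions. On coin flips, well separated orders behave like independent experts. After a suitable training word, the pool imitates arbitrarily prescribed experts for a short time.

Section II states the problem, and Section III describes the pool. Section IV gives our algorithm, which Section V analyses. Section VI proves the matching lower bound. Section VII shows that retuning HEDGE cannot give the improvement.

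## II. Problem Formulation

Let $\mathcal S$ be a finite ordered alphabet with at least two symbols. A source emits $s[1],\dots,s[N]$, and we write $s_{i:j}=(s[i],\dots,s[j])$. Expert $k\in\{0,\dots,K-1\}$ has loss $l^{(k)}[n]=1$ if it mispredicts $s[n]$, and loss $0$ otherwise.

After seeing $s_{1:n-1}$, the predictor chooses a distribution $\mathbf p[n]$ on the pool. As in the analysis of [1], the discounted losses are

$$L_{k,n}(\gamma)=\sum_{i\le n}\gamma^{n-i}l^{(k)}[i],\qquad L_n(\gamma)=\sum_{i\le n}\gamma^{n-i}\,\mathbf p[i]\cdot\mathbf l[i],\qquad 0<\gamma\le1.$$

The predictor may know $N$, $K$ and $\gamma$. The minimax regret is

$$R^*=\inf_{\mathbf p}\max_{s\in\mathcal S^N}\Big\{L_N(\gamma)-\min_{k<K}L_{k,N}(\gamma)\Big\}.$$

Put $a_n=\gamma^{N-n}$, $W=\sum_n a_n$ and $V=\sum_n a_n^2$. Since $W/V=(1+\gamma)/(1+\gamma^N)$, we have $1\le V\le W\le2V$.

We assume $2\le K\le N$. The letters $c,C$ denote positive absolute constants that may change from line to line. "Large $N$" means that $N$ exceeds an absolute constant, and all $o(1)$ terms are uniform in the remaining parameters. Our lower bounds use only the first two symbols of $\mathcal S$, written $0,1$ or $\pm1$.

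## III. Model Construction

The context of order $k$ at round $n>k$ is $u_k[n]=s_{n-k:n-1}$. Its frequency counts are

$$F_k(a)=\#\{i:\ k<i<n,\ u_k[i]=u_k[n],\ s[i]=a\},\qquad F_k=\sum_aF_k(a).$$

These counts are zero when $n\le k$. We call the context *seen* if $F_k>0$. For $n\ge2$, PPM computes

$$P_0(a)=\frac{F_0(a)}{F_0},\qquad P_k(a)=\frac{F_k(a)+P_{k-1}(a)}{F_k+1}.$$

Expert $k$ predicts the first symbol that maximizes $P_k$. At round 1, every expert predicts the first symbol of $\mathcal S$.

**Example.** After $a,b,c,c,d,b,c,d,c,b,c,b,c$, the counts of orders $0,1,2$ are $(1,4,6,2)$, $(0,2,1,2)$ and $(0,1,1,1)$. Thus $P_2=(1,108,97,106)/312$, in agreement with the worked example of [1].

**Lemma III.1.**

1. *If its context is seen, expert $k$ predicts a symbol maximizing $F_k(\cdot)$.*
2. *If its context is unseen and $k\ge1$, expert $k$ agrees with expert $k-1$.*

*Proof.* If $F_k(a)\ge F_k(b)+1$, then $a$ has occurred, so $P_{k-1}(a)>0$. Since $P_{k-1}(b)\le1$, we get $P_k(a)>P_k(b)$. If $F_k=0$, then $P_k=P_{k-1}$. ∎

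Let the *match length* $\lambda[n]$ be the largest order whose context is seen, with $\lambda[1]=0$. All shorter contexts are then seen, and all experts of order at least $\lambda[n]$ agree. In particular, taking $K=N$ amounts to competing with every order.

Put $B=\lfloor\log_2N\rfloor+1$.

**Lemma III.2.** *For every $\ell\ge1$ there is a deterministic prediction rule with the following property. In each block of rounds $\{j\ell+1,\dots,(j+1)\ell\}$, it errs on at most $B$ rounds $n\le N$ that have $\lambda[n]\ge\ell$.*

*Proof.* Let the current block begin at round $b$. At round $n$, call a lag $d\in\{1,\dots,b-1\}$ *alive* if $s[i]=s[i-d]$ for all $b\le i<n$. Predict the most common value of $s[n-d]$ among the alive lags, or any symbol if there are none.

Each mistake removes at least half of the alive lags. There are fewer than $N$ initially, so at most $B$ mistakes occur while some lag is alive.

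If $\lambda[n]\ge\ell$, then $u_\ell[i]=u_\ell[n]$ for some $\ell<i<n$. Since $n-\ell<b$, the lag $n-i$ is less than $b$ and is alive. ∎

We call this the *halving rule of length $\ell$*.

## IV. Adaptive Prediction

Set $\ell_0=0$, $\ell_1=\lceil B\ln B\rceil$, $\ell_2=B^2$ and $\ell_3=\infty$. Round $n$ has *class* $j\in\{0,1,2\}$ if $\ell_j\le\lambda[n]<\ell_{j+1}$. The class is known before the prediction is made.

Each class has its own instance of discounted HEDGE. The members of instance $j$ are the experts of order at most $\min\{K-1,\ell_{j+1}\}$. For $j=1,2$ we add one more member. In each round it follows a pool expert that agrees with the halving rule of length $\ell_j$, or an arbitrary pool expert if none does.

A member's *excess loss* in round $n$ is its loss minus $\min_kl^{(k)}[n]$. This is $0$ or $1$. The added member has excess loss $0$ whenever its halving rule is right, because then either it follows a correct expert or all experts are wrong.

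Let $M_j$ be the number of members of instance $j$, and put

$$\eta_0=\sqrt{\frac{8\ln M_0}{W}},\qquad \tilde L_j=B\Big(2+\frac W{\ell_j}\Big),\qquad \eta_j=\ln\Big(1+\sqrt{2\ln M_j/\tilde L_j}\Big)\quad(j=1,2).$$

**Algorithm 1: Discounted HEDGE by match length**

Initialize $\Lambda_j(i)=0$ for every member $i$ of every instance $j$. For $n=1,\dots,N$:

1. Find the class $j$ of round $n$.
2. Give member $i$ of instance $j$ a probability proportional to $e^{-\eta_j\gamma\Lambda_j(i)}$. Let $\mathbf p[n]$ be the induced distribution on the pool.
3. Observe $s[n]$, and multiply $\Lambda_0,\Lambda_1,\Lambda_2$ by $\gamma$.
4. Add the excess loss of member $i$ to $\Lambda_j(i)$, for each $i$.

## V. Regret Upper Bound

We first recall the guarantee of discounted HEDGE. The argument combines [6] with the concavity step of [8]. It does not need the assumption made in [1] on how losses and weights are ordered.

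**Lemma V.1.** *Consider $M\ge2$ members with loss vectors $l_n\in[0,1]^M$. Let $\Lambda_n=\gamma\Lambda_{n-1}+l_n$, $q_n\propto e^{-\eta\gamma\Lambda_{n-1}}$ and $\hat\Lambda_n=\gamma\hat\Lambda_{n-1}+q_n\cdot l_n$, starting from zero. For $n\le N$, the regret $\hat\Lambda_n-\min_i\Lambda_n(i)$ is at most*

1. *$\sqrt{(W/2)\ln M}$, if $\eta=\sqrt{8\ln M/W}$;*
2. *$\sqrt{2\tilde L\ln M}+\ln M$, if $\min_i\Lambda_n(i)\le\tilde L$ and $e^\eta=1+\sqrt{2\ln M/\tilde L}$.*

*Proof.* Let $\Phi_n=\ln\big(\frac1M\sum_ie^{-\eta\Lambda_n(i)}\big)$. Concavity of $x\mapsto x^\gamma$ gives

$$\Phi_n\le\gamma\Phi_{n-1}+\ln\sum_iq_n(i)e^{-\eta l_n(i)}.$$

By Hoeffding's lemma, the last term is at most $-\eta\,q_n\cdot l_n+\eta^2/8$. By convexity of the exponential, it is also at most $-(1-e^{-\eta})\,q_n\cdot l_n$. Unrolling, and using $\Phi_n\ge-\eta\min_i\Lambda_n(i)-\ln M$, we obtain

$$\hat\Lambda_n\le\min_i\Lambda_n(i)+\frac{\ln M}\eta+\frac{\eta W}8,\qquad \hat\Lambda_n\le\frac{\eta\min_i\Lambda_n(i)+\ln M}{1-e^{-\eta}}.$$

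The first inequality gives part 1. The second gives part 2 by [6, Lemma 4], which states that $(\eta L+R)/(1-e^{-\eta})\le L+\sqrt{2\tilde LR}+R$ when $0\le L\le\tilde L$, $R>0$ and $e^\eta=1+\sqrt{2R/\tilde L}$. ∎

If only time $N$ matters, one can instead run undiscounted HEDGE on the losses $a_nl_n$. Hoeffding's lemma then contributes $\eta^2a_n^2/8$ in round $n$, so the choice $\eta=\sqrt{8\ln M/V}$ gives regret at most

$$\sqrt{(V/2)\ln M}.\tag{2}$$

**Theorem V.2.** *On every sequence and at every time $n\le N$, Algorithm 1 satisfies*

$$L_n(\gamma)-\min_kL_{k,n}(\gamma)\le\sqrt{\frac W2\ln(\ell_1+1)}+4\sqrt W+6\sqrt{B\ln(K+1)}.$$

*If instance 0 is replaced by the algorithm behind (2), the bound holds at time $N$ with $V$ in place of $W$ in the first term.*

*Proof.* Fix an expert $k$. In rounds of class $j$ it agrees with expert $\min\{k,\ell_{j+1}\}$, which is a member of instance $j$. Passing to excess losses does not change regret. Hence the regret against $k$ is at most the sum of the regrets of the three instances, each of which receives zero losses outside its class.

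Since $M_0\le\ell_1+1$, part 1 of Lemma V.1 bounds the regret of instance 0 by the first term.

Let $j\in\{1,2\}$. By Lemma III.2, the added member has excess loss at most $B$ in each block of length $\ell_j$. Discount weights in the last two blocks are at most 1. In any earlier block, they are at most the average weight in the next block. The discounted excess loss of this member is therefore at most $B(2+W/\ell_j)=\tilde L_j$.

We have $M_1\le\min\{K+1,B^3\}$, $M_2=K+1$ and $\ln(K+1)\le B$. Hence

$$2\tilde L_1\ln M_1\le4B\ln(K+1)+6W,\qquad 2\tilde L_2\ln M_2\le4B\ln(K+1)+2W.$$

Now apply part 2 of Lemma V.1 to both instances, and use $\sqrt6+\sqrt2<4$ and $\ln(K+1)\le\sqrt{B\ln(K+1)}$. ∎

**Corollary V.2.1.** *For $\gamma=1$, regret $O(\sqrt{n\ln\ln n})$ against all orders is attainable at all times $n\ge3$ without knowing the horizon. The same holds for the empirical Markov predictors of [5].*

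*Proof.* On the rounds $2^{m-1}<n\le2^m$, run fresh instances with $N=K=2^m$, keeping the frequency counts. The proof of Theorem V.2 applies to each such period, and the bounds sum geometrically. That proof uses only that all orders above $\lambda[n]$ agree. This also holds for the predictors of [5], which output a default symbol in an unseen context. ∎

## VI. Regret Lower Bound

### A. Coin flips

Let $s[1],\dots,s[N]$ be independent fair signs, and let $f_k[n]\in\{\pm1\}$ be the prediction of expert $k$. The following lemma is proved in Appendix A.

**Lemma VI.1.** *Let $N$ be large, let $0\le k<h\le\frac1{60}\log_2N$, and let $T$ be a nonempty set of at most 64 rounds in $[\sqrt N,N]$. Then*

$$\Big|\mathbb E\prod_{n\in T}f_k[n]f_h[n]\Big|\le C\,2^{-(h-k)/2}.$$

*Moreover, $\mathbb P(f_0[n]\ne f_1[n])\ge1/5$ for every $n\in[\sqrt N,N]$.*

**Theorem VI.2.** *Let $\mu=\min\{K,\ln N,W\}$. As $\mu\to\infty$,*

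$$R^*\ge(1-o(1))\sqrt{(V/2)\ln\mu}.$$

*For all large $N$, $R^*\ge c\sqrt{W\ln(2\mu)}$.*

*Proof.* As in [7], every predictor has expected loss $W/2$. Put $X_k=\sum_na_nf_k[n]s[n]$. Then $L_{k,N}(\gamma)=(W-X_k)/2$, so

$$R^*\ge\tfrac12\,\mathbb E\max_kX_k.\tag{3}$$

For fixed $k$, the signs $f_k[n]s[n]$ are independent and fair, because $f_k[n]$ is determined by the past. We handle the dependence between orders by the truncated second moment method.

*Choice of orders.* Let $g=\lceil64\log_2\mu\rceil$, $m=\lfloor\mu/(60g)\rfloor$ and $\mathcal G=\{g,2g,\dots,mg\}$. These orders belong to the pool and lie in the range of Lemma VI.1. Also $\ln m=(1-o(1))\ln\mu$.

For distinct $k,h\in\mathcal G$, put $\Gamma=\sum_na_n^2f_k[n]f_h[n]$, and let $\Gamma'$ be the part of this sum with $n\ge\sqrt N$. Since $a_n$ is nondecreasing, $|\Gamma-\Gamma'|\le V/\sqrt N$.

Expand $\mathbb E(\Gamma')^{64}$. The terms in which every round appears an even number of times total at most $C(\sum_na_n^4)^{32}\le CV^{32}$. By Lemma VI.1, the other terms total at most $C\mu^{-32}V^{64}$. Since $V\ge\mu/2$, Markov's inequality gives

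$$\mathbb P(\Gamma>2\mu^{-1/4}V)\le C\mu^{-16}.\tag{4}$$

*Pairs of orders.* Fix $\zeta\in(0,1/3)$ and define

$$\theta=\sqrt{2(1-3\zeta)\ln m/V},\qquad Z_k=\prod_n\big(1+\theta a_nf_k[n]s[n]\big).$$

Then $\theta\to0$ and $\theta^2V\to\infty$. By independence, $\mathbb EZ_k=1$ and $\mathbb EZ_k^4\le e^{6\theta^2V}\le m^{12}$.

Given the past, the $n$th factor of $Z_kZ_h$ has mean $1+\theta^2a_n^2f_k[n]f_h[n]$. Dividing each factor by this mean gives a nonnegative product $U$ with $\mathbb EU=1$ and $Z_kZ_h\le Ue^{\theta^2\Gamma}$. We use this bound off the event in (4), and Cauchy–Schwarz on it:

$$\mathbb EZ_kZ_h\le\exp(4\mu^{-1/4}\ln m)+Cm^6\mu^{-8}=1+o(1).\tag{5}$$

*Truncation.* Let $A_k=\{|X_k-\theta V|\le\zeta\theta V\}$. Under the measure $Z_k\,d\mathbb P$, the signs $f_k[n]s[n]$ are independent with means $\theta a_n$. Thus $X_k$ has mean $\theta V$ and variance at most $V$ under that measure, and Chebyshev's inequality gives $\mathbb E[Z_k\mathbf 1_{A_k}]\to1$.

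On $A_k$, the inequality $\ln(1+x)\le x-x^2/2+x^3/3$ gives, for large $\mu$,

$$\ln Z_k\le\theta^2V\big(\tfrac12+\zeta+\tfrac\theta3\big)\le(1-\zeta)\ln m.$$

Let $Y=\frac1m\sum_{k\in\mathcal G}Z_k\mathbf 1_{A_k}$. Then $\mathbb EY\to1$, and by (5), $\mathbb EY^2\le m^{-\zeta}+1+o(1)$. Consequently $\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\ge1-o(1)$, and

$$\mathbb E\max_kX_k\ge(1-\zeta)\theta V\,\mathbb P(Y>0)-\mathbb E|X_g|.$$

Here $\mathbb E|X_g|\le\sqrt V=o(\theta V)$. Substituting in (3) and letting $\zeta\downarrow0$ proves the first claim.

*Bounded $\mu$.* For the second claim it remains to show that $R^*\ge c\sqrt V$. Let $X=X_0-X_1$. By Lemma VI.1,

$$\mathbb EX^2=4\sum_na_n^2\,\mathbb P(f_0[n]\ne f_1[n])\ge V/2.$$

Since $\mathbb EX_k^4\le3V^2$, we have $\mathbb EX^4\le48V^2$. By (3) and Hölder's inequality,

$$R^*\ge\tfrac14\mathbb E|X|\ge\tfrac14(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\ge c\sqrt V.\qquad∎$$

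### B. Training words

Discounting makes old losses negligible, but old symbols remain in the frequency counts. The source can exploit this to prescribe the experts' predictions. We now use the symbols $0,1$ and write $\chi(a)=2a-1$.

**Lemma VI.3.** *Let $r\ge1$ and $Q\ge2r+2$. Prescribe bits $b_{k,i}$ for $2r<k<Q$ and $1\le i\le r$. There is a word $x$ of length at most $4r2^rQ^2$ with the following property. For every $m\ge Q$ and every $y\in\{0,1\}^r$, on the sequence $x\,0^m\,1\,y$, expert $k$ predicts $b_{k,i}$ for the symbol $y_i$.*

*Proof.* Put $\tau_{j,i}=\chi(b_{j+i,i})$ if $2r<j+i<Q$, and $\tau_{j,i}=0$ otherwise. For each $r<j<Q$ and each $v\in\{0,1\}^r$, take

$$m_j(v)=2r+\sum_{i=1}^r\chi(v_i)(\tau_{j,i}-\tau_{j+1,i})\ge0$$

copies of the word $0^j\,1\,v\,1$. Let $x$ be the concatenation of all these words. For each $j$ there are $2r2^r$ of them, each of length at most $2Q$.

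When predicting $y_i$, expert $k$ has context $0^{k-i}\,1\,y_1\cdots y_{i-1}$, where $k-i>r$. A run of zeros inside $v$ or $y$ has length at most $r$. Hence the context has exactly one earlier occurrence in each training word with $j\ge k-i$ and $v_{1:i-1}=y_{1:i-1}$, and no others. Therefore

$$F_k(1)-F_k(0)=\sum_{j=k-i}^{Q-1}\ \sum_{v:\,v_{1:i-1}=y_{1:i-1}}\chi(v_i)m_j(v)=2^{r-i+1}\sum_{j=k-i}^{Q-1}(\tau_{j,i}-\tau_{j+1,i}).$$

The last sum telescopes to $\chi(b_{k,i})$, and Lemma III.1 completes the proof. ∎

**Theorem VI.4.** *Let $N$ be large and $\nu=\min\{W,\ln N\}$. If $W\le\ln^2N$ and $K\ge10\nu$, then $R^*\ge c\min\{\nu,\sqrt{\nu\ln K}\}$.*

*Proof.* Put

$$r=\lceil\nu/4\rceil,\qquad Q=\min\{K,\lfloor N^{1/4}\rfloor\},\qquad d=\min\{r,\lfloor\log_2(Q/2)\rfloor\}.$$

Since $r\le\nu$ and $Q\ge10\nu$, Lemma VI.3 controls $Q-2r-1\ge Q/2\ge2^d$ experts. Its training word has length $|x|\le N/4$.

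Divide the last $r$ rounds into $d$ groups, each of size at least $r/(2d)$. Prescribe to $2^d$ experts all the bit patterns that are constant on each group. The source emits $x\,0^m\,1\,y$, where $y$ is uniform and $m$ makes the total length $N$. We compare the predictor with the prescribed expert that does best on $y$.

*Rounds $n\le3N/4$.* Since $N\gamma^N\le W\le\ln^2N$, we have $\gamma^N\le1/2$, and so $1-\gamma\ge1/(2W)$. These rounds have total weight at most $W\gamma^{N/4}\le We^{-N/(8W)}=o(1)$.

*Rounds $3N/4<n\le N-r$.* The current run of zeros has length $z\ge N/2-1$. For $k<z$, the context $0^k$ has been followed by $0$ at least $z-k$ times. It has been followed by $1$ at most $N/4$ times, and never if $k\ge Q$. Contexts of order at least $z$ are unseen. By Lemma III.1 every expert predicts $0$, so these rounds contribute no regret.

*The last $r$ rounds.* Their weights are at least $\gamma^{r-1}\ge1-(r-1)/W\ge3/4$. By Khintchine's inequality, they contribute expected regret

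$$\frac12\sum_{\text{groups }G}\mathbb E\Big|\sum_{n\in G}a_n\chi(s[n])\Big|\ge c\sqrt{rd}.$$

Finally, $rd\ge1$ and $rd\ge c\min\{\nu^2,\nu\ln K\}$. ∎

### C. The minimax regret

**Theorem VI.5.** *For all large $N$, all $2\le K\le N$, all $\gamma\in(0,1]$ and all alphabets, $R^*$ lies between two absolute constant multiples of (1).*

*Proof.* The bound $R^*\le W$ is trivial. The other two upper bounds follow from (2) and Theorem V.2. For the lower bound, let $\nu=\min\{W,\ln N\}$ and consider three cases.

- If $K<10\nu$, then $\mu\ge K/10$, and Theorem VI.2 gives $c\sqrt{W\ln K}$.
- If $K\ge10\nu$ and $W\le\ln N$, Theorem VI.4 gives $c\min\{W,\sqrt{W\ln K}\}$.
- If $K\ge10\nu$ and $W>\ln N$, Theorem VI.2 gives $c\sqrt{W\ln\ln N}$. When $W\le\ln^2N$, Theorem VI.4 also gives $c\sqrt{\ln N\ln K}$. When $W>\ln^2N$, we have $\sqrt{\ln N\ln K}\le\sqrt W$, so the first bound suffices. ∎

**Corollary VI.5.1.** *If $K\to\infty$ and $W\ge\ln^2N$, then*

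$$R^*=(1+o(1))\sqrt{(V/2)\ln\min\{K,\ln N\}}.$$

*In particular, the undiscounted minimax regret against all orders is $(1+o(1))\sqrt{(N/2)\ln\ln N}$.*

*Proof.* The lower bound is Theorem VI.2. For the upper bound, use (2) if $K\le\ln N$. Otherwise use the second form of Theorem V.2, in which $\ln(\ell_1+1)\sim\ln\ln N$ and the last two terms are $O(\sqrt V)$. ∎

## VII. Comparison with HEDGE

One might hope that HEDGE already attains the improved rate on this pool, perhaps with initial weights that favour low orders. We show that it does not. In this section $\gamma=1$, and we write $L_k$ for $L_{k,N}(1)$.

**Lemma VII.1.** *On every binary sequence, $\min\{L_0,L_1\}\le8N/9+1$.*

*Proof.* Let $D$ be the number of zeros minus the number of ones so far. Expert 0 predicts $0$ exactly when $D\ge0$. A correct prediction increases the distance from $D$ to $\{-1,0\}$ by one. A mistake decreases it by one, except on a *crossing*, where $D$ moves between $-1$ and $0$.

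Suppose expert 0 is correct $A$ times. Then all but at most $2A$ rounds are crossings. Crossings in adjacent rounds have opposite symbols, so at most $4A$ rounds repeat the previous symbol.

Expert 1 errs on a change of symbol only if changes do not outnumber repeats in the current context. In each of its two contexts, the number of such changes is at most the number of repeats plus one. Counting also the repeats and round 1, we get $L_1\le8A+3$. Hence $8L_0+L_1\le8N+3$. ∎

The next lemma shows that a narrow range of orders can beat all other orders by a wide margin. It is proved in Appendix B.

**Lemma VII.2.** *Let $N$ be large, $h=\lfloor0.55\log_2N\rfloor$ and $4h\le k\le N^{1/5}$. There is a binary sequence on which $L_j\ge L_{k+2}+N^{0.54}$ for every order $j<N$ outside $I_k=[k-h-3,\,k+h+1]$.*

**Theorem VII.3.** *Let $N$ be large. For every initial distribution $\pi$ on the pool and every $\eta>0$, both possibly depending on $N$ and $K$, the predictor $p^{(k)}[n]\propto\pi_ke^{-\eta L_{k,n-1}(1)}$ has regret at least $c\sqrt{N\ln K}$ on some binary sequence.*

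*Proof.* For $K\le\ln^4N$ this follows from Theorem VI.2, so assume $K>\ln^4N$. Put $\eta_*=\sqrt{\ln K/N}\le1$. As in lower bounds for freely chosen losses (see [15]), we treat small and large learning rates separately.

Let $\rho_n=\mathbf p[n]\cdot\mathbf l[n]$. The standard decomposition into mix loss and mixability gap (see [14]) follows by telescoping and reads $\sum_n\rho_n=\Psi(\eta)+\sum_n\delta(\eta,\rho_n)$, where

$$\Psi(\eta)=-\frac1\eta\ln\sum_k\pi_ke^{-\eta L_k},\qquad \delta(\eta,\rho)=\rho+\frac1\eta\ln(1-\rho+\rho e^{-\eta}).$$

Here $\Psi\ge\min_kL_k$ and $\delta\ge0$. By the power mean inequality, $\Psi$ is nonincreasing and $\delta$ is nondecreasing in $\eta$.

*Case $\eta\le\eta_*$.* Let $Q=\min\{K,N^{1/5}\}\ge\ln^4N$. Each interval $I_k$ contains $2h+5$ integers. Hence at least $\sqrt Q\ge K^{1/10}$ of the intervals with $4h\le k\le Q-3$ are pairwise disjoint, and one of them has $\pi(I_k)\le K^{-1/10}$. On the corresponding sequence of Lemma VII.2, the regret is at least

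$$\Psi(\eta_*)-L_{k+2}\ge-\frac1{\eta_*}\ln\big(K^{-1/10}+e^{-\eta_*N^{0.54}}\big)\ge c\sqrt{N\ln K}.$$

*Case $\eta>\eta_*$.* In each round, let the source emit a bit predicted by at most half of the weight, so that $\rho_n\ge1/2$. For $t\in[0,1]$, the second derivative of $\ln(1-\rho+\rho e^{-t})$ is at least $\rho(1-\rho)/e$. Therefore

$$\delta(\eta,\rho_n)\ge\delta(\eta_*,\rho_n)\ge\eta_*(1-\rho_n)/11.$$

Put $U=\sum_n(1-\rho_n)$. The regret $R$ satisfies $R\ge\eta_*U/11$, and Lemma VII.1 gives $R\ge N/9-1-U$. Together these yield $R\ge\eta_*(N/9-1)/12\ge c\sqrt{N\ln K}$. ∎

## VIII. Concluding Remarks

We have determined how far the bound of [1] can be improved for its own pool. In the nontrivial range $\ln K\le W$, the ratio of the minimax regret to that bound has order

$$\min\Bigg\{1,\ \sqrt{\frac{\ln\ln N}{\ln K}}+\sqrt{\frac{\ln N}{W}}\Bigg\}.$$

The bound is thus optimal up to a constant if the pool has polylogarithmic size or if $W=O(\ln N)$. For deep pools with slow discounting, it can be improved by a factor as large as $\sqrt{\ln N/\ln\ln N}$.

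Our lower bounds are asymptotic in $N$, and we have not optimized the threshold. The leading constant for $W<\ln^2N$ remains open in general.

## References

[1] V. Raj and S. Kalyani. An aggregating strategy for shifting experts in discrete sequence prediction. arXiv:1708.01744, 2017.

[2] J. Cleary and I. Witten. Data compression using adaptive coding and partial string matching. *IEEE Trans. Commun.*, 32, 1984.

[3] M. Feder, N. Merhav and M. Gutman. Universal prediction of individual sequences. *IEEE Trans. Inform. Theory*, 38, 1992.

[4] N. Cesa-Bianchi and G. Lugosi. On prediction of individual sequences. *Ann. Statist.*, 27, 1999.

[5] L. Györfi, G. Lugosi and G. Morvai. A simple randomized algorithm for sequential prediction of ergodic time series. *IEEE Trans. Inform. Theory*, 45, 1999.

[6] Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. System Sci.*, 55, 1997.

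[7] N. Cesa-Bianchi, Y. Freund, D. Haussler, D. Helmbold, R. Schapire and M. Warmuth. How to use expert advice. *J. ACM*, 44, 1997.

[8] A. Chernov and F. Zhdanov. Prediction with expert advice under discounted loss. arXiv:1005.1918, 2010.

[9] E. Gofer, N. Cesa-Bianchi, C. Gentile and Y. Mansour. Regret minimization for branching experts. *COLT*, 2013.

[10] A. Cohen and S. Mannor. Online learning with many experts. arXiv:1702.07870, 2017.

[11] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2, 1988.

[12] V. Kosoy. Stringological sequence prediction I: efficient algorithms for predicting highly repetitive sequences. arXiv:2603.26852, 2026.

[13] J. Kärkkäinen, G. Manzini and S. Puglisi. Permuted longest-common-prefix array. *CPM*, 2009.

[14] S. de Rooij, T. van Erven, P. Grünwald and W. Koolen. Follow the leader if you can, hedge if you must. *J. Mach. Learn. Res.*, 15, 2014.

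[15] N. Gravin, Y. Peres and B. Sivan. Tight lower bounds for multiplicative weights algorithmic families. *ICALP*, 2017.

[16] P. Billingsley. Statistical methods in Markov chains. *Ann. Math. Statist.*, 32, 1961.

## A. Proof of Lemma VI.1

Put $q=2^h\le N^{1/60}$. We use the standard estimate that a sum $H$ of $m$ independent fair signs satisfies

$$\mathbb P(|H|\le z)\le C(z+1)/\sqrt m.\tag{6}$$

*Separating contexts from counts.* We use the array representation of a Markov chain (see [16]). Take independent fair signs $\xi_{w,j}$ for $w\in\{\pm1\}^h$ and $j\ge1$. Generate a sequence $s'$ from $h$ initial fair signs by letting $\xi_{w,j}$ follow the $j$th occurrence of $w$. Then $s'$ consists of independent fair signs.

Obtain $s$ from $s'$ by putting fresh fair signs in the positions $n-h,\dots,n-1$ for all $n\in T$. The sequence $s$ has the required law, and its contexts $(u_h[n])_{n\in T}$ are independent of the array $\xi$.

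For a word $v$ of length at most $h$, let $D_v[n]$ be the sum of the symbols of $s_{1:n-1}$ that follow an occurrence of $v$. Define $D'_v[n]$ likewise for $s'$. The replacement affects at most $2h|T|$ terms, so $|D_v[n]-D'_v[n]|\le256h$.

*Approximating counts by independent walks.* Put $S_w(j)=\xi_{w,1}+\dots+\xi_{w,j}$ and $m_n=\lfloor n/q\rfloor$. For $|w|=h$ we have $D'_w[n]=S_w(J)$, where $J$ counts the occurrences of $w$ in $s'_{1:n-2}$.

The mean $\mathbb EJ=(n-1-h)/q$ is within 1 of $m_n$. Occurrences at distance at least $h$ are independent, so $\operatorname{Var}J\le2hn/q\le n$. The inequalities of Chebyshev and Kolmogorov give

$$\mathbb P(|J-m_n|>n^{3/5})\le2n^{-1/5},\qquad \mathbb P\Big(\max_{|j-m_n|\le n^{3/5}}|S_w(j)-S_w(m_n)|>n^{2/5}\Big)\le2n^{-1/5}.$$

Thus, except with probability $CqN^{-1/10}$, we have $|D'_w[n]-S_w(m_n)|\le n^{2/5}$ for all $w$ and all $n\in T$.

For a shorter word $v$, the sum of $D'_w[n]$ over the words $w$ ending in $v$ is within $h$ of $D'_v[n]$. For $j\in\{k,h\}$ define

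$$G_j[n]=\sum_{w\text{ ending in }u_j[n]}S_w(m_n).$$

Outside the exceptional event,

$$|D_{u_j[n]}[n]-G_j[n]|\le qn^{2/5}+257h\le2qn^{2/5}.$$

Given the contexts, $G_j[n]$ is a sum of at least $m_n$ independent fair signs. By (6),

$$\mathbb P(|G_j[n]|\le2qn^{2/5})\le Cq^{3/2}n^{-1/10}\le CN^{-1/40}.$$

Lemma III.1 now shows that, except with probability $CN^{-1/40}$,

$$f_j[n]=\operatorname{sgn}G_j[n]\qquad\text{for all }n\in T\text{ and }j\in\{k,h\}.\tag{7}$$

For $k=0$ and $h=1$, these are the sign of a sum of two independent walks and the sign of one of them. By the central limit theorem, they differ with probability tending to $1/4$. This proves the second assertion.

*Reflecting one walk.* Let $\Pi=\prod_{n\in T}\operatorname{sgn}G_k[n]\operatorname{sgn}G_h[n]$, with $\operatorname{sgn}0=0$. Fix $n_0\in T$ and put $w_0=u_h[n_0]$.

Two length-$h$ windows at different positions are equal with probability $2^{-h}$, even if they overlap. So, except with probability $C2^{-h}$, no other round of $T$ has context $w_0$. Condition on such contexts and replace $S_{w_0}$ by $-S_{w_0}$. This preserves the law of $\Pi$. It negates $\operatorname{sgn}G_h[n_0]$ and leaves the other factors of order $h$ unchanged.

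If $G_k[n]$ involves $w_0$, write it as $S_{w_0}(m_n)+H$, where $H$ is an independent sum of $(2^{h-k}-1)m_n$ fair signs. Its sign changes only if $|H|\le|S_{w_0}(m_n)|$. By (6), this has probability at most $C2^{-(h-k)/2}$.

The reflection therefore maps $\Pi$ to $-\Pi$ except with probability $C2^{-(h-k)/2}$, and so $|\mathbb E\Pi|\le C2^{-(h-k)/2}$. Since $N^{-1/40}\le2^{-h}$, the first assertion follows from (7). ∎

## B. Proof of Lemma VII.2

Let the source emit independent blocks

$$y\ \ 1\ \ 0^k\ \ 1\ \ z,$$

truncated after $N$ symbols. The *label* $y$ is uniform on $\{0,1\}^h$, and independently $z=1$ with probability $1/4$. There are $J\ge N^{0.8}/3$ complete blocks.

Let $\bar L_j$ be the sum over all rounds of the conditional probability, given the past, that expert $j$ errs. By Azuma's inequality, with probability $1-o(1)$ we have $|L_j-\bar L_j|\le N^{0.51}$ for all $j<N$.

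A label round contributes $1/2$ to every $\bar L_j$. A $z$-round contributes $1/4$ if the expert predicts $0$, and $3/4$ otherwise. We call the remaining rounds *fixed*.

*The order $k+2$.* A window of length $k+2$ contains at least $k-h-1$ symbols of the runs $0^k$, in at most two pieces. Since $k>3h+3$, one piece is longer than $h+1$, whereas all other runs of zeros have length at most $h+1$. The window is longer than $k$, so it also contains a $1$ bordering that piece. The content of the window therefore determines its position relative to the blocks.

It follows that expert $k+2$ is correct in a fixed round whenever its context is seen. There are at most $(k+h+3)2^{h+1}$ possible contexts, so it errs in at most $CN^{0.75}$ fixed rounds. By part 2 of Lemma III.1, all higher orders err in those rounds too.

In a $z$-round its context is $1\,0^k\,1$, which precedes only the symbols $z$. It predicts $0$ whenever zeros form a strict majority of the earlier $z$'s. By Hoeffding's inequality, the expected number of $z$-rounds in which it predicts $1$ is bounded. With probability $1-o(1)$, that number is at most $N^{0.51}$.

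*Orders $j\le k-h-4$.* At the end of the $i$th run $0^k$, the context $0^j$ has been followed by $0$ at least $i(k-j)\ge i(h+4)$ times. The sequence so far contains at most $i(h+3)$ ones. Expert $j$ therefore mispredicts the $1$ after every such run, and

$$\bar L_j-\bar L_{k+2}\ge J-CN^{0.75}.$$

*Orders $j\ge k+h+2$.* Consider the $z$-round of the second block with label $y$. The context $y\,1\,0^k\,1$ has exactly one earlier occurrence, and any longer seen context extends that occurrence. By Lemma III.1, expert $j$ predicts the $z$ of the first block with this label.

Since $J/2^h\ge N^{0.25}/3$, with probability $1-o(1)$ every label occurs in at least two complete blocks. With probability $1-o(1)$, at least $2^h/5$ labels have $z=1$ in their first block. Hence, for all these orders at once,

$$\bar L_j-\bar L_{k+2}\ge\tfrac12\big(2^h/5-N^{0.51}\big)\ge cN^{0.55}.$$

For large $N$, all the stated events hold together with positive probability. Any sequence on which they hold has $L_j\ge L_{k+2}+N^{0.54}$ for every $j<N$ outside $I_k$. ∎
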